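# On the Number of Policies Needed for a Restless Bandit with Two Non-Identical Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user senses one of two positively correlated Gilbert-Elliott channels in each slot. When the channels are identical, one policy is optimal for every transition matrix. When they are not, Nayyar, Gai and Krishnamachari place the optimal policy in a countably infinite family. We ask for the smallest set of policies that contains, for every pair of channels, a policy losing at most $\epsilon$ per slot. For a fixed discount factor $\beta$, we show that its size is $(3+o(1))(\ln\epsilon/\ln\beta)^2$ as $\epsilon\to0$. Although this expression diverges as $\beta\to1$, we construct one set of $O(\epsilon^{-2/3})$ policies that works for all discount factors, however slowly the channels mix. The exponent $2/3$ is optimal, even if the policies may randomize and learn. For stationary policies, we determine the order of the minimum size jointly in $\epsilon$ and $\beta$.**

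## I. Introduction

Sensing one of several Gilbert-Elliott channels is a basic restless bandit problem. For identical, positively correlated channels, the myopic policy is optimal and can be run without knowing the transition probabilities [2], [3]. Dai *et al.* [4] used this kind of universality to reduce learning to a choice between two policies. Nayyar, Gai and Krishnamachari [1] extended the idea to two non-identical, positively correlated channels. They describe candidate policies by 16 counter thresholds, treat each candidate as an arm of an infinite-armed bandit, and look for an $\epsilon$-optimal arm in a set that grows forever.

This reduction raises a question that, to our knowledge, has not been studied: *how many policies does it take to have an $\epsilon$-optimal one for every pair of channels?* We call such a set a portfolio. Its minimum size is the fewest arms that such a reduction can use. The logarithm of that size is the number of bits a radio must be told about its channels in order to act nearly optimally.

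Earlier methods give bounds that depend on the horizon or on mixing. Cutting off the thresholds of [1] at the effective horizon leaves $O((\ln\epsilon/\ln\beta)^{16})$ policies. Ortner *et al.* [8] cut off counters at a mixing time. For one channel played against a constant reward, the optimal policies are waiting-time rules [5], [6]. Filippi *et al.* [7] merge the infinitely many parameter regions of that problem into finitely many, assuming transition probabilities bounded away from 0 and 1. Portfolios for general Markov decision processes have been studied through covers of the parameter space [9] and as a computational problem [10], [11]. We know of no sharp bound on their size for non-identical channels.

We make two contributions:

- For each fixed $\beta$, the minimum size is asymptotic to $3(\ln\epsilon/\ln\beta)^2$ (Theorem 1).
- With $H=1/(1-\beta)\ge2$, the minimum size for stationary policies is of order $H^2\ln^2(1+\epsilon^{-1/3}/H)$. For unrestricted policies, the worst case over $\beta$ is of order $\epsilon^{-2/3}$ (Theorems 2 and 3).

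The upper bound rests on the fact that delaying a threshold $k$ by $\Delta$ slots costs $O(\Delta^2/k^3)$ per slot, for all channels. The lower bounds use a topological argument that produces channels with prescribed optimal thresholds.

## II. Model

There are two independent Markov channels with states 1 (good) and 0 (bad). From state $s$, channel 1 moves to state 1 with probability $a_s$, and channel 2 with probability $b_s$. An *instance* is a choice of $0<a_0\le a_1<1$ and $0<b_0\le b_1<1$. In each slot the user plays one channel, observes its state, and receives that state as reward. Rewards are discounted by $\beta\in(0,1)$, and $H=1/(1-\beta)$.

Let $x$ and $y$ be the beliefs that the two channels are good. Unobserved beliefs evolve by
$$\tau x=a_0+\lambda x,\qquad \sigma y=b_0+\rho y,\qquad \lambda=a_1-a_0,\quad\rho=b_1-b_0 .$$
Play starts from the stationary beliefs $(\bar a,\bar b)$. Put $x_n=\tau^na_0$ and $y_n=\sigma^nb_0$. These sequences increase to $\bar a$ and $\bar b$, with
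$$x_n-x_{n-1}=a_0\lambda^n,\qquad y_n-y_{n-1}=b_0\rho^n .$$

A *policy* maps observed histories to actions, possibly at random, and is not told the instance. Fixing its random seed expresses it as a mixture of deterministic policies.

The *counter* is the number of consecutive slots for which the current channel has been played. A policy is *stationary* if its action distribution depends only on the current channel, the counter, and the last observation (if any) of each channel. The policies of [1] are stationary.

The *loss* of a policy is $(1-\beta)$ times the shortfall of its expected discounted reward from the optimum. An *$\epsilon$-portfolio* is a set of policies that has, for every instance, a member with loss at most $\epsilon$. Let $M(\epsilon,\beta)$ be its minimum size, and let $M_s(\epsilon,\beta)\ge M(\epsilon,\beta)$ be the minimum when the members must be stationary.

Throughout, $0<\epsilon\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants.

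## III. Structure of the Optimal Policy

### A. Value function

In this section, transition probabilities may also equal 0 or 1. Let $X$ and $Y$ be independent Bernoulli variables with means $x$ and $y$. The optimal value is $V=\max(Q_1,Q_2)$, where
$$Q_1(x,y)=x+\beta\,\mathbb E V(a_X,\sigma y),\qquad Q_2(x,y)=y+\beta\,\mathbb E V(\tau x,b_Y).$$
It is convex in each belief separately [12], as are its value iterates. Value iteration converges uniformly, so $V$ is jointly continuous in the beliefs and the transition probabilities.

The difference $D=Q_1-Q_2$ is concave in $x$ and convex in $y$. Adding and subtracting $\mathbb EV(a_X,b_Y)$ gives
$$D(x,y)=x-y+\beta\,\mathbb E I_1(x,b_Y)-\beta\,\mathbb E I_2(a_X,y),\tag{1}$$
where
$$I_1(x,b)=\mathbb EV(a_X,b)-V(\tau x,b)\ge0,\qquad I_2(a,y)=\mathbb EV(a,b_Y)-V(a,\sigma y)\ge0 .$$

The *gap* $g_t$ in slot $t$ is $0$ if the action is optimal, and $|D|$ otherwise. Telescoping the Bellman equation gives the standard identity
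$$\text{loss}=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tg_t.\tag{2}$$

***Lemma 1:*** The function $U=V-Q_1=\max(-D,0)$ is convex and nonincreasing in $x$, and $0\le U\le1-x$. Moreover,
$$x-y-\beta(1-y)\le D\le x-y+\beta(1-x),\qquad x-3Hy\le D\le 3Hx-y.\tag{3}$$

*Proof:* Run value iteration from zero. Suppose an iterate satisfies $V-Q_1\le1-x$ and $V-Q_2\le1-y$. Its $U$ is convex in $x$, nonnegative, and zero at $x=1$, hence nonincreasing. Since $Q_1$ is affine in $x$ and $a_1\ge\tau x$,
$$I_1(x,b)=xU(a_1,b)+(1-x)U(a_0,b)-U(\tau x,b)\le1-x .$$
Symmetrically, $I_2\le1-y$. By (1), the next iterate satisfies the first pair of bounds in (3). These imply the induction hypothesis, and all the statements pass to the limit.

The value of any policy is affine in $x$ and lies in $[0,H]$, so $V$ is $H$-Lipschitz in $x$. Hence $I_1\le H\,\mathbb E|a_X-\tau x|\le2Hx$, and likewise $I_2\le2Hy$. This gives the second pair. ■

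### B. Decision regions

The next lemma combines (3) with the convexity argument of [1], [5].

***Lemma 2:*** There is an increasing bijection $\xi$ of $[0,1]$ such that $D(x,y)$ has the sign of $x-\xi(y)$. It is jointly continuous in $y$ and the transition probabilities. Also,
$$|D(x,y)|\ge D(1,y)\,|x-\xi(y)|\ge\frac{1-y}{H}|x-\xi(y)|,\qquad |D(x,y)|\ge\frac{1-x}{H}|y-\xi^{-1}(x)|.\tag{4}$$
If $x=\xi(y)$, then
$$\frac{x}{3H}\le y\le3Hx,\qquad \frac{1-x}{H}\le1-y\le H(1-x).\tag{5}$$

*Proof:* For $y<1$, (3) gives $D(0,y)\le0$ and $D(1,y)\ge(1-y)/H>0$. Concavity yields a unique zero $\xi(y)$, the sign pattern, and the first part of (4). By (3), $\xi(0)=0$, and the only zero of $D(\cdot,1)$ is $1$.

Exchanging the channels shows that each $x$ has exactly one zero in $y$, and gives the rest of (4). Thus $\xi$ is a bijection. Its graph, with the transition probabilities included as variables, is compact. So $\xi$ is continuous, and therefore increasing. Finally, (5) is (3) with $D=0$. ■

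## IV. Two-Parameter Policy Representation

### A. Candidate policies

Let $j,k_0,k_1\in\{1,2,\dots,\infty\}$ satisfy $k_0\le k_1$ and $\min(j,k_0)=1$. The policy $\pi(j,k_0,k_1)$ starts on channel 1 and follows Table I. Its *mirror* is obtained by exchanging the channels.

| Current channel | Its last observation | Other channel's last observation | Switch |
|---|---|---|---|
| 1 | 1 | any | never |
| 1 | 0 | 1 or none | always |
| 1 | 0 | 0 | if counter $\ge j$ |
| 2 | $s$ | 0 | if counter $\ge k_s$ |

TABLE I. The policy $\pi(j,k_0,k_1)$. No other situation arises under it.

***Lemma 3:*** Every instance has an optimal policy that is a constant action, some $\pi(j,k_0,k_1)$, or the mirror of one.

*Proof:* By symmetry, assume $\bar a\ge\xi(\bar b)$. If $a_0\ge\xi(\bar b)$, always playing channel 1 is optimal. Otherwise $a_0<\xi(\bar b)\le\bar a<a_1$, and we set
$$k_s=\min\{n\ge1:x_n\ge\xi(b_s)\},\qquad j=\min\{n\ge1:\xi(y_n)\ge a_0\},\tag{6}$$
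with $\min\emptyset=\infty$. Then $k_0\le k_1$. If $\xi(b_0)\le a_0$ then $k_0=1$, and otherwise $j=1$.

Rows 3 and 4 of the table are optimal by (6). In row 2 we have $y\ge\bar b$, so $a_0<\xi(y)$ and switching is optimal. In row 1, staying is optimal if $y\le\bar b$. If $y>\bar b$, channel 2 was left after a success. This requires $k_1<\infty$, and then $a_1\ge x_{k_1}\ge\xi(b_1)\ge\xi(y)$. ■

### B. Realizing prescribed thresholds

Put $\hat x_k=(x_{k-1}+x_k)/2$ and $\hat y_j=(y_{j-1}+y_j)/2$.

***Lemma 4:*** Fix $\beta$ and a channel 1 with $0<a_0<a_1<1$.

(A) For integers $1\le k_0<k_1$, some channel 2 gives $\xi(b_0)=\hat x_{k_0}$ and $\xi(b_1)=\hat x_{k_1}$. Then $\pi(1,k_0,k_1)$ is optimal.

(B) For integers $j,k_1\ge1$, some channel 2 gives $\xi(\hat y_j)=a_0$ and $\xi(b_1)=\hat x_{k_1}$. Then $\pi(j,1,k_1)$ is optimal.

In both cases $0<b_0<b_1<1$.

*Proof:* Let $T$ be the triangle $0\le b_0\le b_1\le1$. Set $\phi=b_0$ in case (A) and $\phi=\hat y_j$ in case (B). In either case $\phi$ is continuous on $T$, lies in $[b_0,b_1]$, and vanishes when $b_0=0$. Define
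$$F(b_0,b_1)=(\xi(\phi),\xi(b_1)),$$
where $\xi$ is computed for the parameters $(a_0,a_1,b_0,b_1)$.

By Lemma 2, $F$ maps $T$ continuously into $T$. It maps each of the sides $b_0=0$, $b_1=1$ and $b_0=b_1$ into itself. Its restriction to the boundary is therefore homotopic to the identity within the boundary. By the usual degree argument, every interior point of $T$ has a preimage, which must itself be interior.

The targets $(\hat x_{k_0},\hat x_{k_1})$ and $(a_0,\hat x_{k_1})$ are interior points. In both cases $a_0<\xi(\bar b)<\bar a$, so (6) gives the stated policies. ■

## V. Portfolios for a Fixed Discount Factor

***Theorem 1:*** Fix $\beta\in(0,1)$ and let $\Lambda=\ln\epsilon/\ln\beta$. As $\epsilon\to0$, both $M(\epsilon,\beta)$ and $M_s(\epsilon,\beta)$ equal $(3+o(1))\Lambda^2$.

*Proof:* For the upper bound, let $L=\lceil\Lambda\rceil$ and replace each threshold in Lemma 3 by its minimum with $L$. No action before slot $L$ changes, so the loss is at most $\beta^L\le\epsilon$. There are $L(L+1)/2$ triples with $j=1$ and $L^2$ with $k_0=1$. Adding mirrors and the constant policies gives $3L^2+O(L)$ policies.

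For the lower bound, fix $\delta\in(0,1)$ and put $K=\lfloor(1-\delta)\Lambda\rfloor$. Constants in the rest of this proof may depend on $\beta$.

*Instances.* Choose channel 1 with $\lambda=1-K^{-1/2}$ and $\bar a=1-1/K$. Thus $a_0=\bar aK^{-1/2}$ and $1-a_1=K^{-3/2}$. Take one instance from Lemma 4 for each choice in (A) or (B) whose two prescribed thresholds lie in $[K^{2/3},K]$, and take their mirrors. This gives $(3+o(1))K^2$ instances. By symmetry, it suffices to make the estimates for the unmirrored ones.

For large $K$ we have $1/K\le1-\hat x_{k_1}\le2/K$. By (5),
$$1/(HK)\le1-b_1\le2H/K .$$
In case (A), (5) gives $b_0\ge a_0/(3H)$. In case (B), we have $b_0\le\hat y_j\le(K+1)b_0$, so (5) gives
$$\frac{a_0}{3H(K+1)}\le b_0\le3Ha_0,\qquad\text{and hence}\qquad\rho=1-O(K^{-1/2}).$$
So every observation has conditional probability at least $K^{-O(1)}$. A success directly after a success on the same channel has probability $1-O(1/K)$.

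*Gaps.* Every belief reached by the optimal policy satisfies $|x-\xi(y)|\ge a_0\lambda^K/2$, except possibly the beliefs $(a_0,y)$ in case (B). At those, either $y=y_n$ or $y\ge\bar b$, so
$$|y-\xi^{-1}(a_0)|=|y-\hat y_j|\ge b_0\rho^K/2 .$$
By (4), $|D|\ge e^{-O(\sqrt K)}$ at all beliefs reached by the optimal policy.

*Tests.* A *test history* of an instance is a history that follows its optimal policy, has length at most $K+2$, and contains at most three failures. Such a history has at most six switches. Given its actions, its observations therefore have probability at least $K^{-O(1)}$.

A deterministic policy *passes* if it acts optimally after every test history. If it does not pass, consider a shortest test history after which it errs. By (2), its loss is at least some $\gamma=\beta^Ke^{-O(\sqrt K)}$, uniformly over the instances.

No deterministic policy passes for two instances. A mirrored and an unmirrored instance require different first actions. For two unmirrored instances, write $(i{:}s)$ for observing state $s$ on channel $i$. Find the first of $k_1,k_0,j$ in which they differ, and let $n$ be its smaller value. Then, respectively,
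$$(1{:}0)(2{:}1)^n,\qquad(1{:}0)(2{:}1)^{n-1}(2{:}0),\qquad(1{:}0)(2{:}0)(1{:}1)^{n-1}(1{:}0)$$
is a test history of both, after which their optimal actions differ.

A randomized policy with loss below $\gamma/2$ passes with probability above $1/2$ over its seed. This can hold for at most one instance. Since $\beta^K\ge\epsilon^{1-\delta}$, we have $\epsilon<\gamma/2$ for small $\epsilon$. Hence $M\ge(3+o(1))(1-\delta)^2\Lambda^2$. Now let $\delta\to0$. ■

## VI. Portfolios for All Discount Factors

For $\beta\in[1/2,1)$, define
$$R=H\ln\!\left(1+\frac{\epsilon^{-1/3}}{H}\right).$$
Note that $R\gtrsim1$, and that $R\asymp\epsilon^{-1/3}$ when $H\ge\epsilon^{-1/3}$.

### A. The cost of switching late

***Lemma 5:*** For any instance, define $k_0,k_1$ by (6). Let $k\in\{k_0,k_1\}$ be finite, and let $\Delta$ be an integer with $1\le\Delta\le k/8$. There is a counter value $n\in[k/2+1,k]$ with the following property. Started on channel 2 at counter $n$, from either belief $(x_n,b_0)$ or $(x_n,b_1)$, the rule with thresholds $(k_0+\Delta,k_1+\Delta)$ accumulates expected discounted gap at most $11\Delta^2/k^2$ up to its switch.

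*Proof:* Since $1<k<\infty$, we have $\lambda>0$, so $x_m$ is strictly increasing.

For $m\ge1$ and $r\in\{0,1\}$, consider this strategy from belief $(x,b_r)$. Set the counter to $m$, and play channel 2 until the thresholds $(k_0,k_1)$ call for a switch. Then play channel 1 and continue optimally. Let $W_{m,r}(x)$ be its value minus $Q_1(x,b_r)$.

The switching time depends only on channel 2, and $\tau$ and $Q_1$ are affine in $x$. So $W_{m,r}$ is affine. It lies below $U(\cdot,b_r)$ and touches it at $x_m$. Write its slope as $-u_{m,r}$. By Lemma 1, $u_{m,r}$ is nonnegative and nonincreasing in $m$, and
$$x_mu_{m,r}\le W_{m,r}(0)\le U(0,b_r)\le1.\tag{7}$$

At counter $m+\Delta$, the delayed rule acts exactly as this strategy does. Its expected discounted gap is therefore
$$B_{m,r}=(W_{m+\Delta,r}-W_{m,r})(x_{m+\Delta})\le(x_{m+\Delta}-x_m)(u_{m,r}-u_{m+\Delta,r}).$$
The inequality holds because $W_{m+\Delta,r}\le W_{m,r}$ at $x_m$.

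Let $p=\lceil k/2\rceil$. The increments of $x_m$ decrease, so $x_{m+\Delta}-x_m\le\Delta x_p/p$ for $m\ge p$. Telescoping and using (7),
$$\sum_{m=p}^{k-\Delta}(B_{m,0}+B_{m,1})\le\frac{\Delta x_p}{p}\,\Delta\,(u_{p,0}+u_{p,1})\le\frac{4\Delta^2}{k}.$$
The sum has at least $3k/8$ terms. Choose the $m$ with the smallest term and put $n=m+\Delta$. ■

### B. An explicit portfolio

---
**Algorithm 1** Construction of $\Pi(\epsilon,\alpha)$, for $\alpha\in[1/2,1]$

1. Let $\Delta(k)=\big\lfloor\frac{k}{16}\sqrt{\epsilon k\alpha^{-k/4}}\big\rfloor$. Let $L$ be the least positive integer with $\epsilon L\alpha^{-L/4}>4$.
2. Start at $z=1$ and repeat $z\leftarrow\min\{L,\ z+1+\Delta(z)\}$ until $z=L$. Let $G$ be the set of values visited.
3. Output the two constant policies, all $\pi(j,k_0,k_1)$ with thresholds in $G\cup\{\infty\}$, and their mirrors.
---

***Theorem 2:*** The set $\Pi(\epsilon,\alpha)$ is an $\epsilon$-portfolio for every $\beta\le\alpha$. Moreover, $|\Pi(\epsilon,1)|\lesssim\epsilon^{-2/3}$, and $|\Pi(\epsilon,\beta)|\lesssim R^2$ for $\beta\in[1/2,1)$.

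*Proof:* By Lemma 3 and symmetry, we may assume that the policy given by (6) is optimal. Round each threshold $k<L$ up to the nearest point of $G$. This adds at most $\Delta(k)\le k/8$. Replace finite thresholds $k\ge L$ by $L$, and keep infinite ones. The resulting policy belongs to $\Pi(\epsilon,\alpha)$.

Rounding does not change whether $k_1$ is finite. So, by the proof of Lemma 3, rows 1 and 2 of Table I still incur no gap. All gaps occur in *runs*, meaning maximal sequences of consecutive decisions with the same current channel and with the other channel last seen bad. We treat a run on channel 2. A run on channel 1 is symmetric, with optimal thresholds $(j,\infty)$.

*One run.* Condition on the history at the run's first decision, and discount from there. Let
$$w_n=\beta^{n-1}\,\mathbb P(\text{the run reaches counter }n),\qquad w=\sum_nw_n .$$
Since $w_i\ge\beta^{i-n}w_n$ for $i\le n$, the AM-GM inequality gives
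$$w_n\le w\,\beta^{(n-1)/2}/n.\tag{8}$$

An early switch can occur only once, at a counter of at least $L\ge2$, and its gap is at most 1. Its expected cost is at most $w_L\le\epsilon w/4$.

The other errors consist of staying, with last observation $s$, at a counter of at least $k=k_s$. They occur only if $k<L$ and $\Delta=\Delta(k)\ge1$. Take $n\le k$ from Lemma 5. On every channel path from counter $n$, each such error is also made by the rule $(k_0+\Delta,k_1+\Delta)$ started at $n$:

- For $s=1$, both rounded thresholds are at most those of that rule, because $\Delta(\cdot)$ is nondecreasing.
- For $s=0$, the errors occur at counters below $k_0+\Delta$, where that rule never switches.

By Lemma 5 and (8), the errors for each $s$ cost at most
$$11\,w_n\frac{\Delta^2}{k^2}\le22\,w\,\frac{\beta^{k/4}\Delta^2}{k^3}\le\frac{22}{256}\,\epsilon w .$$
In total, a run costs at most $\epsilon$ times its expected discounted length $w$. Runs occupy disjoint slots, so (2) bounds the loss by $\epsilon$.

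*Size.* If $\alpha=1$, put $\kappa=\epsilon^{-1/3}$. If $\alpha=\beta$, put $\kappa=12R$. In both cases $\epsilon\kappa^3\alpha^{-\kappa/4}\ge1$. In the second case this follows from $\beta^{-1}\ge e^{1/H}$ and $(1+v)\ln(1+v)\ge v$.

For $\kappa\le z<L$, the step $d=1+\Delta(z)$ therefore satisfies
$$(z/\kappa)^{3/2}/16\le d\le2z .$$
Every such step, except possibly the last, lowers $z^{-1/2}$ by at least $\frac12d(3z)^{-3/2}\gtrsim\kappa^{-3/2}$. There are thus $O(\kappa)$ of them. Hence $|G|\lesssim\kappa$. Since $\min(j,k_0)=1$, the portfolio has $O(\kappa^2)$ members. ■

*Remark 1:* The set $\Pi(\epsilon,1)$ is also an $\epsilon$-portfolio for the long-run (lim inf) average reward. Since it is finite, each instance has a member that works along a sequence $\beta\to1$. That member is a finite automaton, so its normalized discounted reward converges to its average reward. No policy has average reward above $\liminf_{\beta\to1}(1-\beta)V$.

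*Remark 2:* The proofs of Lemma 3 and Theorem 2 also apply if play starts just after a failure on channel 2 followed by a failure on channel 1. With that reference state, the reduction of [1] needs only a fixed finite set of arms. The tolerance in [1] is unnormalized and corresponds to $H\epsilon$ here.

### C. Hard instances

Fix $\beta\ge1/2$ and an integer $K\ge2$, and put $h=1/H+1/K$. Let channel 1 have $a_0=1-a_1=1/(2K)$, so that $\lambda=1-1/K$ and $\bar a=1/2$.

For each pair with $K<k_0\le2K$ and $3K<k_1\le4K$, take an instance from Lemma 4(A). This gives $K^2$ instances. Write $\xi_s=\xi(b_s)=\hat x_{k_s}$ and $\mu=1-b_1$. Then $0.3<\xi_0<\xi_1<1/2$, and $x_n-x_{n-1}\asymp1/K$ for $n\le4K$.

***Lemma 6:*** In these instances:

(i) $\mu\asymp h$, $\mu\le0.7$, and $b_0\gtrsim1$.

(ii) $|D|\gtrsim h/K$ at every belief that any policy can reach.

(iii) $|D(x_n,b_0)|\gtrsim1/K$ for $1\le n\le k_0$.

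*Proof:* For $y\in[b_0,b_1]$ we have $a_0<\xi(y)<a_1$. So $V(a_0,y)=Q_2(a_0,y)$ is affine on that interval. Iterating
$$V(a_1,y)=a_1+\beta a_1V(a_1,\sigma y)+\beta(1-a_1)V(a_0,\sigma y)$$
shows the same for $V(a_1,y)$. The $I_2$ term in (1) therefore vanishes. Since $U(a_1,b_s)=0$, we obtain
$$D(x,y)=1-y-(1-x)q(y)-\beta\,\mathbb EU(\tau x,b_Y),\qquad q(y)=1-\beta\,\mathbb EU(a_0,b_Y).\tag{9}$$
Here $q$ is affine, and Lemma 1 gives $h/4\le1-\beta(1-a_0)\le q\le1$.

(i) At $(\xi_1,b_1)$, both $D$ and the term $\mathbb EU(\tau x,b_Y)$ vanish. Thus $\mu=(1-\xi_1)q(b_1)\in[h/8,\,0.7]$.

Let $\bar U(x)=\bar b\,U(x,b_1)+(1-\bar b)U(x,b_0)$. Averaging (9) over $y=b_1,b_0$ with these weights gives
$$\bar U(x)-\beta\bar U(\tau x)=(1-x)q(\bar b)-(1-\bar b)\qquad(x\le\xi_0).\tag{10}$$
The left side is nonnegative at $x=\xi_0$, so
$$1-\bar b\le(1-\xi_0)q(\bar b).\tag{11}$$
The right side of (10) is therefore at least $(\xi_0-x)q(\bar b)$. Summing (10) at the points $x_n$ with weights $\beta^n$ gives
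$$1\ge\bar U(x_0)\ge q(\bar b)\sum_{0\le n\le K/2}\beta^n(\xi_0-x_n)\gtrsim q(\bar b)/h .$$
By (11), $\mu\le1-\bar b\lesssim h$ and $\bar b\ge\xi_0$. Stationarity now gives $b_0=\bar b\mu/(1-\bar b)\gtrsim1$.

(ii) At a reachable belief, $y\in[b_0,b_1]$, and one of the following holds: $x=a_0$, or $x\ge\bar a$, or $(x,y)=(x_n,b_s)$. In each case $|x-\xi(y)|\gtrsim1/K$. By (9), $D(1,y)=1-y\ge\mu$. Apply (4).

(iii) Let $D_s'$ be the right derivative of $D(\cdot,b_s)$. By (9) and the monotonicity of $U$, we always have $D_s'\ge h/4$, and
$$D_s'(x)\ge h/4+\beta\lambda b_s\,D_1'(\tau x)\qquad\text{when }\tau x<\xi_1 .$$
For $x\le x_{k_0}$ we have $\tau^Kx\le x_{3K}<\xi_1$. Iterating and using (i),
$$D_0'(x)\ge\beta\lambda b_0\,\frac h4\sum_{i=0}^{K-1}(\beta\lambda b_1)^i\gtrsim\frac{h(1-\lambda^K)}{h+\mu}\gtrsim1 .$$
The claim follows, since $D(\xi_0,b_0)=0$ and $|x_n-\xi_0|\gtrsim1/K$. ■

### D. The matching lower bound

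***Theorem 3:*** For $\beta\in[1/2,1)$, we have $M_s(\epsilon,\beta)\asymp R^2$. If $H\le\epsilon^{-1/3}$, then also $M(\epsilon,\beta)\asymp R^2$. Consequently,
$$\sup_{0<\beta<1}M(\epsilon,\beta)\asymp\epsilon^{-2/3}.$$

*Proof:* The upper bounds are Theorem 2. For the lower bounds, use the $K^2$ instances above.

A *trial* begins when the user switches to channel 2 just after a failure on channel 1, and ends at the next switch. The *test words* of an instance are the observation sequences $1^n$ for $1\le n\le k_1$, and $1^{n-1}0$ for $1\le n\le k_0$. A deterministic rule for ending a trial *passes* if it decides optimally after every test word. As in Theorem 1, a rule passes for at most one instance.

Suppose a rule does not pass, and take a shortest test word after which it errs.

- A word $1^n$ has probability at least $b_0b_1^{4K}$, and its gap is $\gtrsim h/K$.
- A word $1^{n-1}0$ has probability at least $b_0b_1^{4K}\mu$, and its gap is $\gtrsim1/K$.

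We have $b_1\ge e^{-2\mu}$ and $\beta\ge e^{-2/H}$. By Lemma 6(i), the expected discounted gap in the first $4K+1$ slots from the start of the trial is $\gtrsim\gamma$, where
$$\gamma=e^{-CK/H}\,h/K$$
and $C$ is an absolute constant. This holds whatever the history before the trial.

*Arbitrary policies.* Call a deterministic policy *correct* if it opens on channel 1, switches if that first observation is a failure, and passes in the resulting trial. The initial failure has probability $1/2$. By Lemma 6(ii) and the preceding bound, an incorrect policy has loss $\gtrsim\gamma/H$. A randomized policy is correct with probability above $1/2$ for at most one instance. Hence every policy has
$$\text{loss}\gtrsim\gamma/H\quad\text{on all but at most one instance.}\tag{12}$$

*Stationary policies.* We show that for these, the bound in (12) improves to $\gamma h$. This is immediate if $H\le K$, so let $H>K$.

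A stationary policy draws its ending rule from the same distribution in every trial. So on all but at most one instance, every trial has conditional expected gap $\gtrsim\gamma$. Fix such an instance.

From any reachable belief, optimal play uses channel 1 within $4K+1$ slots, because $\tau^{4K}x\ge x_{4K}>\xi_1$. It then stays until a failure, which comes within $K$ further slots with probability at least $1-a_1^K>1/3$. Couple the given policy with optimal play on the same channel paths. With probability at least $1/3$, the given policy either errs or begins a trial within $6K$ slots.

An error has gap $\gtrsim h/K\ge\gamma$. Every block of $11K$ slots therefore has expected total gap $\gtrsim\gamma$. By (2),
$$\text{loss}\gtrsim(1-\beta)\,\gamma\sum_{i\ge1}\beta^{11Ki}\gtrsim\gamma/K\gtrsim\gamma h .$$

*Choice of $K$.* Let $K=\lfloor\eta R\rfloor$, where $\eta$ is a small absolute constant with $C\eta\le3/2$. If $K<2$, then $R\lesssim1$ and there is nothing to prove.

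Put $v=\epsilon^{-1/3}/H$. Since $\ln(1+v)\le v/\sqrt{1+v}$,
$$R^3e^{CK/H}\le H^3(1+v)^{3/2}\ln^3(1+v)\le1/\epsilon .$$
Using $h\ge1/K$, we get $\gamma h\ge\epsilon/\eta^3$. If $H\le\epsilon^{-1/3}$, then $H\le R/\ln2$, so also $\gamma/H\ge\epsilon\ln2/\eta^2$.

For small enough $\eta$, each policy of the relevant class thus has loss at most $\epsilon$ on at most one instance. A portfolio needs $K^2\gtrsim R^2$ members. The last statement follows by taking $H=\max(2,\epsilon^{-1/3})$, the case $\epsilon>1/8$ being trivial. ■

## VII. Conclusion

For two positively correlated channels, the countable family of [1] can be replaced by a finite one that depends on neither the horizon nor the mixing times. The smallest such family has order $\epsilon^{-2/3}$, so $\frac23\log_2(1/\epsilon)+O(1)$ bits of channel knowledge are necessary and sufficient in the worst case. At a fixed discount factor, the number of policies is asymptotic to $3(\ln\epsilon/\ln\beta)^2$.

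We have not determined $M(\epsilon,\beta)$ for non-stationary policies when $H$ is much larger than $\epsilon^{-1/3}$, where a policy has time to learn part of the model. The corresponding problems for negative correlation and for three or more channels also remain open.
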